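\documentclass[12pt]{article}
\usepackage{amsmath,mathtools,amsfonts,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}

\begin{document}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks[1]

\title{Learning the order of projections: optimal rates and the need
for randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a projection method for $N$ closed convex sets can
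gain by learning from its own steps which set to visit next.
For every deterministic rule, there is a well-conditioned problem on which
it needs of order $N^2/\log^2N$ projections per digit of accuracy.
This is almost the worst case of the cyclic order, and a random order needs
$O(1)$ projections per digit on the same problem.
Randomized rules, in contrast, can learn.
We present one that observes only the lengths of its steps and halves the
error within $O(\kappa^2+N\kappa^{2/3}\log(N\kappa))$ projections, where
$\kappa$ is the regularity constant.
This is optimal up to the logarithm, and every prescribed order needs of
order $N\kappa^2$ projections.
\end{abstract}

\section{Introduction}

A point in the intersection $C$ of closed convex sets $C_1,\ldots,C_N$
can be approximated by projecting onto one set at a time,
\begin{equation}\label{iteration}
x_{k+1}=\proj(x_k,C_{j_k}),
\end{equation}
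see \cite{Bregman}, \cite{Gubin} and the survey \cite{BB}.
The speed of this iteration depends on the order $(j_k)_{k\in\N}$.
Suppose that the distance of any point to $C$ is at most $\kappa$ times its
largest distance to one of the sets.
Then the cyclic order halves the error within $O(N^2\kappa^2)$ projections,
and a uniformly random order within $O(N\kappa^2)$ projections, compare
\cite{Strohmer} and \cite{Necoara}.

\medskip

Projecting onto the remotest set, as in \cite{Agmon} and \cite{Gubin},
takes only $O(\kappa^2)$ iterations, but each of them requires $N$
distances.
For linear problems, compromises which inspect some or all of the current
residuals have been studied in \cite{Bai}, \cite{DeLoera} and \cite{Gower}.
For a general convex set, computing a distance is usually as expensive as
computing the projection.

\medskip

Rieger \cite{Rieger} proposed to use information which costs nothing, namely
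the lengths of the steps already taken.
His projection algorithm with memory (PAM) prefers transitions that have
produced long steps.
He proved that it converges and observed that it can beat the cyclic and
the random order on a model problem, but he obtained no rate.
This leaves the question whether learning from past steps can provably
accelerate the iteration \eqref{iteration} for general convex sets, and by
how much.

\medskip

We show that the answer depends on whether the rule is randomized.
The table displays the order of the worst-case number of projections which
the best rule of each type needs to halve the error when $\kappa\ge2$.
\begin{center}
\begin{tabular}{l|c|c}
 & prescribed order & learned order\\ \hline
deterministic & \multicolumn{2}{c}{between $N^2/\log^2N$ and $N^2\kappa^2$}\\
\hline
randomized & $N\kappa^2$ & $\kappa^2+N\kappa^{2/3}$, up to a logarithm
\end{tabular}
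\end{center}
By Theorem \ref{thm:det}, no deterministic rule improves on the worst-case
rate of the cyclic order for well-conditioned problems by more than a factor
of order $\log^2N$, even if it sees all past iterates and runs for a long
time.
This is a nonlinear effect, because for affine subspaces a fixed order
needs only $N^{1+o(1)}\kappa^2$ projections, see Proposition
\ref{prop:affine}.
By Theorem \ref{thm:rate}, a randomized rule which sees only step-lengths
attains the last entry of the table.
For large $\kappa$, it has the rate of the remotest set control up to an
absolute constant, with one projection per iteration instead of $N$.
Theorem \ref{thm:lower} provides the matching lower bounds.

\medskip

A gap of order $N^2$ between deterministic and random orders was known for
particular orders in coordinate descent, namely for the cyclic order
\cite{Sun} and two symmetrized variants \cite{Xiao}.
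Theorem \ref{thm:det} establishes such a gap for all deterministic rules,
adaptive or not.
A separation between deterministic and randomized algorithms in a general
oracle model is given in \cite{Woodworth}, where the deterministic
complexity is linear in $N$.

The exponents in the last entry of the table are known from the oracle
complexity of minimizing a maximum of $N$ convex functions, see
\cite{Carmon} for the lower bound and \cite{Asi} for an upper bound with
logarithmic factors on both terms.
The algorithms in these papers use momentum, solve subproblems in small
balls and evaluate all $N$ functions at auxiliary points.
They are not of the form \eqref{iteration}, and our lower bounds do not
apply to them.
What is new in Theorem \ref{thm:rate} is that the choice of the order alone
produces this acceleration, for the last iterate and without any evaluation
of residuals.

\section{The algorithm}

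Throughout the paper, $N\ge2$, and $C_1,\ldots,C_N\subset\R^d$ are closed
convex sets with $C:=\cap_{i=1}^NC_i\neq\emptyset$.
We denote the residuals of a point $x\in\R^d$ by
\[\rho_i(x):=\dist(x,C_i),\qquad\rho(x):=\max_i\rho_i(x),\]
and the step-lengths of iteration \eqref{iteration} by
$s_k:=\|x_{k+1}-x_k\|=\rho_{j_k}(x_k)$.
As in \cite{Rieger}, the cost of a method is the number of projections it
computes.

\subsection{The benchmark: MCP, MUP and MRS}

The method of cyclic projections (MCP) uses $j_k=\mathrm{mod}(k,N)+1$.
The method of uniform projections (MUP) draws the indices $j_k$
independently and uniformly.
The method of the remotest set (MRS) selects an index with
$\rho_{j_k}(x_k)=\rho(x_k)$.
To find it, MRS computes $N$ projections and discards all but one.

\subsection{A randomized algorithm that learns}

Algorithm \ref{alg:PAL} (PAL) works in epochs of $T$ steps and keeps one
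score $S_i$ per set.
It accepts every projection it computes.

\begin{algorithm}
\caption{Projection algorithm with learning (PAL)}
\label{alg:PAL}
\KwIn{$C_1,\ldots,C_N\subset\R^d$, $x_0\in\R^d$, $M\ge1$}
$K\gets M^{1/3}$,\quad $T\gets\lceil2M+32NK\log_2(32NM)\rceil$,\quad
$q\gets M/T$\;
\For{$k\gets0$ \KwTo $\infty$}{
  \lIf{$\mathrm{mod}(k,T)=0$}{$S\gets0\in\R^N$, $Q\gets0$}
  $G\gets\sqrt{Q/K}$\;
  \eIf{an independent coin with success probability $q$ succeeds}{
    \tcc{exploit}
    draw $j_k$ with probabilities proportional to $\exp(S_i/G)$
    (uniformly if $G=0$)\;
    $x_{k+1}\gets\proj(x_k,C_{j_k})$\;
  }{
    \tcc{explore}
    draw $j_k$ uniformly from $\{1,\ldots,N\}$\;
    $x_{k+1}\gets\proj(x_k,C_{j_k})$\;
    $S_{j_k}\gets S_{j_k}+\min\{\|x_{k+1}-x_k\|,G\}$\;
  }
  $Q\gets Q+\|x_{k+1}-x_k\|^2$\;
}
\end{algorithm}

The components of the algorithm have the following roles.
\begin{itemize}
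\item[i)] The exponential weights favour sets that have produced long steps.
This device is borrowed from bandit algorithms \cite{Auer}.
It is related to the reweighting of constraints in \cite{Clarkson}, and it
was applied to maximal losses in \cite{Shalev}.
\item[ii)] The cap $G$ prevents a single long step from dominating the
scores.
It is computed from the steps themselves, so no estimate of $\dist(x_0,C)$
is needed.
\item[iii)] On average, only $M$ steps per epoch exploit the scores, however
large $N$ is.
This limits the distance the iterate can drift in many short steps, and it
is the reason why we can control the last iterate.
\end{itemize}

\section{Admissible rules}

We specify the class of methods and the measure by which we compare them.

\begin{definition}[selection rules]
A rule selects the index $j_k$ in iteration \eqref{iteration} as a
measurable function of $x_0,\ldots,x_k$ and of a random seed which is
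independent of the problem.
It is called deterministic if it does not use the seed, and prescribed if it
does not use the iterates.
\end{definition}

MCP, MUP and cyclic projections with random reshuffling are prescribed
rules.
PAM and PAL are rules which use the iterates only through the step-lengths,
and PAM is deterministic if its ties are broken deterministically.
MRS is not a rule in this sense, because it inspects sets without moving to
them.

\begin{definition}[regularity and halving time]
The sets $C_1,\ldots,C_N$ are called $\kappa$-regular, where $\kappa\ge1$, if
\begin{equation}\label{regular}
\dist(x,C)\le\kappa\rho(x)\quad\forall\,x\in\R^d.
\end{equation}
The halving time $\tau(N,\kappa)$ of a rule is the smallest $k$ such that
\[\E\dist(x_k,C)^2\le\tfrac12\dist(x_0,C)^2\]
for all $d$, all $\kappa$-regular $C_1,\ldots,C_N\subset\R^d$ and all
$x_0\in\R^d$.
\end{definition}

Our upper bounds use condition \eqref{regular} only on the closed ball
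$\mathcal B$ with center $\proj(x_0,C)$ and radius $\dist(x_0,C)$, which
contains all iterates.
There it holds with some $\kappa$ if, for instance, the sets are polyhedra
or $C$ has an interior point, see \cite{BB}.

\medskip

We need the standard estimate for projections with a reference point that
may be infeasible.

\begin{lemma}[arbitrary reference points]\label{lem:basic}
For all $k\in\N$ and $y\in\R^d$, iteration \eqref{iteration} satisfies
\begin{align}
&\|x_{k+1}-y\|^2-\|x_k-y\|^2\le2s_k\rho_{j_k}(y)-s_k^2
\le\rho_{j_k}(y)^2,\label{reference}\\
&\dist(x_{k+1},C)^2\le\dist(x_k,C)^2-s_k^2.\label{fejer}
\end{align}
\end{lemma}

\begin{proof}
With $y':=\proj(y,C_{j_k})$, we have
$\langle x_k-x_{k+1},y'-x_{k+1}\rangle\le0$, so
\begin{align*}
\|x_{k+1}-y\|^2-\|x_k-y\|^2
&=2\langle x_k-x_{k+1},y-x_{k+1}\rangle-s_k^2\\
&\le2s_k\|y-y'\|-s_k^2.
\end{align*}
This proves \eqref{reference}, and the choice $y=\proj(x_k,C)$ yields
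\eqref{fejer}.
\end{proof}

\begin{example}[the benchmark]\label{ex:benchmark}
During its first cycle, MCP visits every set, so
$\rho(x_0)^2\le N\sum_{k<N}s_k^2$.
By \eqref{regular} and \eqref{fejer}, each cycle multiplies the squared
error by at most $1-1/(N\kappa^2)$, and
$\tau(N,\kappa)\le N\lceil N\kappa^2\rceil$.
For MUP, the conditional expectation of $s_k^2$ is at least
$\rho(x_k)^2/N$, so $\tau(N,\kappa)\le\lceil N\kappa^2\rceil$.
MRS needs at most $\lceil\kappa^2\rceil$ iterations, which amount to
$N\lceil\kappa^2\rceil$ projections.
\end{example}

\section{Convergence analysis}

Section \ref{sec:epoch} treats a single epoch of PAL without any regularity
assumption.
We deduce the rate in Section \ref{sec:rate} and show in Section
\ref{sec:lower} that no rule is substantially faster.

\subsection{Progress in one epoch}\label{sec:epoch}

We consider the first epoch, so all sums over times run through
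$\{0,\ldots,T-1\}$.
Let $S^t$ be the scores before step $t$, let $p^t$ be the distribution
which an exploiting step $t$ would use, and set
\[Q_t:=\sum_{r<t}s_r^2,\qquad G_t:=\sqrt{Q_t/K},\qquad
\mu:=\frac{1-q}{N}\ge\frac1{2N}.\]
Given the past, each index is explored in step $t$ with probability $\mu$.
We measure progress by
\[D:=\dist(x_0,C)^2-\dist(x_T,C)^2,\qquad\Delta:=\E D,\qquad
\eps:=\sqrt{\Delta/M}.\]
By \eqref{fejer}, we have $Q_T\le D$.
If $\Delta=0$, then $s_0=0$ almost surely, and hence $x_0\in C$.
In the following lemmas we therefore assume that $\Delta>0$.

\begin{lemma}[capped residuals are small on average]\label{lem:learn}
The random variables
\[L:=\sum_{t\ \mathrm{exploiting}}s_t\quad\text{and}\quad
U:=\max_i\sum_t\min\{\rho_i(x_t),G_t\}\]
satisfy $\E L\le M\eps$ and $\E U\le5T\eps$.
\end{lemma}

\begin{proof}
The expected number of exploiting steps is $M$, so the Cauchy--Schwarz
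inequality yields $\E L\le\sqrt{M\,\E Q_T}\le M\eps$.
For $Y\in\R^N$ and $G>0$, let
\[\Phi(Y,G):=G\ln\Big(\frac1N\sum_ie^{Y_i/G}\Big),\qquad
\Phi(Y,0):=\max_iY_i.\]
By the power mean inequality, $\Phi$ is nonincreasing in $G$, and clearly
\begin{equation}\label{softmax}\max_iY_i\le\Phi(Y,G)+G\ln N.
\end{equation}
We apply this to the scores $S^t$ and to the vectors $Y^t$ given by
\[Y^t_i:=\frac\mu2\sum_{r<t}\min\{\rho_i(x_r),G_r\}-S^t_i.\]
Neither vector changes in a step with $G_t=0$, so consider a step with
$G_t>0$, and put $a_i:=\min\{\rho_i(x_t)/G_t,1\}$.

If the step explores the index $j$, then $e^{a_j}-1\le2a_j$ implies
\[\Phi(S^{t+1},G_t)-\Phi(S^t,G_t)
=G_t\ln\big(1+p^t_j(e^{a_j}-1)\big)\le2p^t_j\rho_j(x_t).\]
Given the past, the expected increase is thus at most
$2\mu\sum_jp^t_j\rho_j(x_t)$, while the expected contribution of step $t$ to
$L$ is $q\sum_jp^t_j\rho_j(x_t)$.
Since $G_t$ is nondecreasing, summation and \eqref{softmax} give
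\begin{equation}\label{scores}
\E\max_iS^T_i\le\frac{2\mu}{q}\E L+\E G_T\ln N.
\end{equation}

Since $e^{-a_i}\le1-a_i/2$, the conditional expectation of
$\exp((Y^{t+1}_i-Y^t_i)/G_t)$ is
\[e^{\mu a_i/2}\big(1-\mu+\mu e^{-a_i}\big)
\le e^{\mu a_i/2}(1-\mu a_i/2)\le1.\]
By Jensen's inequality, the conditional expectation of $\Phi(Y^{t+1},G_t)$
is at most $\Phi(Y^t,G_t)$.
Hence $\E\Phi(Y^T,G_T)\le0$, and \eqref{softmax} gives
\begin{equation}\label{deviation}
\E\max_iY^T_i\le\E G_T\ln N.
\end{equation}

We have $\mu U\le2\max_iY^T_i+2\max_iS^T_i$ and
$\E G_T\le\sqrt{\Delta/K}=K\eps$.
By \eqref{scores} and \eqref{deviation},
\[\E U\le\frac4q\E L+\frac{4\ln N}{\mu}\E G_T
\le4T\eps+8NK\eps\ln N\le5T\eps.\qedhere\]
\end{proof}

We call a time $t$ \emph{bad} if $\rho(x_t)>\max\{G_t,\eps\}$.
The algorithm cannot recognize these times, but we may discard them in the
analysis.

\begin{lemma}[bad times are rare]\label{lem:bad}
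The number $B$ of bad times $t$ with $Q_t\le8\Delta$ satisfies
$\E B\le T/16$.
\end{lemma}

\begin{proof}
Call such a time a hit if $s_t=\rho(x_t)$, and let $h$ be the number of
hits.
Whether $t$ is counted in $B$ is decided before step $t$, and if it is, it
becomes a hit with probability at least $\mu$.
Hence $\E B\le2N\,\E h$.

After the first hit, we have $Q>\eps^2=\Delta/M$.
Every further hit multiplies $Q$ by at least $1+1/K$, because
$s_t^2>Q_t/K$.
If $h\ge2$, the value of $Q$ before the last hit shows that
$(1+1/K)^{h-2}\le8M$.
As $(1+1/K)^K\ge2$, we obtain
\[h\le2+K\log_2(8M)\le K\log_2(32M),\]
and the claim follows from the definition of $T$.
\end{proof}

The two lemmas produce an average of iterates with small residuals.
To link it to $x_T$, we use earlier iterates as reference points, an idea
known from the analysis of stochastic gradient methods \cite{Shamir}.

\begin{lemma}[the last iterate is close to averages]\label{lem:anchor}
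There is a random variable $Z\ge0$ with $\E Z\le T\Delta$ such that the
following holds for every outcome.
If $\emptyset\neq I\subset\{0,\ldots,T-1\}$ and
\[y:=\frac1{\#I}\sum_{t\in I}x_t,\qquad
\delta:=\max_i\frac1{\#I}\sum_{t\in I}\rho_i(x_t),\]
then $\rho(y)\le\delta$ and $\|x_T-y\|^2\le Z/\#I+2\delta L$.
\end{lemma}

\begin{proof}
The first inequality holds because the functions $\rho_i$ are convex.
We sum \eqref{reference} with reference point $x_t$ over the steps
$r\ge t$, using its first bound for exploiting steps and its second bound
for exploring steps.
This gives
\[\|x_T-x_t\|^2\le\sum_{r\ge t\ \mathrm{exploring}}\rho_{j_r}(x_t)^2
+2\sum_{r\ \mathrm{exploiting}}s_r\rho_{j_r}(x_t).\]
Let $Z_t$ be the first sum on the right, and let $Z:=\sum_tZ_t$.
Averaging over $t\in I$ proves the second inequality.
Exploring steps ignore the past, so
\[\E Z_t=(T-t)\,\mu\sum_i\E\rho_i(x_t)^2\le T\,\E s_t^2,\]
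and $\E Z\le T\,\E Q_T\le T\Delta$.
\end{proof}

\begin{proposition}[progress in one epoch]\label{prop:epoch}
There exists $y\in\mathcal B$ with
\[\dist(x_0,C)\le\dist(y,C)+40\sqrt\Delta\quad\text{and}\quad
\rho(y)\le81\sqrt{\Delta/M}.\]
\end{proposition}

\begin{proof}
If $\Delta=0$, take $y=x_0$.
Otherwise, by Markov's inequality, each of the five statements
\[D\le8\Delta,\quad B\le T/2,\quad L\le8M\eps,\quad U\le40T\eps,\quad
Z\le8T\Delta\]
fails with probability at most $1/8$.
Fix an outcome for which all of them hold, and let $I$ be the set of times
which are not bad.
Since $Q_t\le D\le8\Delta$ for all $t$, we have $\#I=T-B\ge T/2$.
For $t\in I$ and all $i$, we have
$\rho_i(x_t)\le\min\{\rho_i(x_t),G_t\}+\eps$.
Hence Lemma \ref{lem:anchor} applies with $\delta\le2U/T+\eps\le81\eps$, and
\[\|x_T-y\|^2\le16\Delta+1296M\eps^2\le37^2\Delta.\]
The claim follows from $\dist(x_0,C)\le\dist(x_T,C)+\sqrt{8\Delta}$.
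\end{proof}

\subsection{The rate of PAL}\label{sec:rate}

Under regularity, the point from Proposition \ref{prop:epoch} is close to
$C$, which gives our first main result.

\begin{theorem}[rate of PAL]\label{thm:rate}
Let $C_1,\ldots,C_N\subset\R^d$ be $\kappa$-regular.
For all $x_0\in\R^d$, $M\ge1$ and $n\in\N$, Algorithm \ref{alg:PAL}
satisfies
\[\E\dist(x_{nT},C)^2
\le\Big(1-\big(40+81\kappa/\sqrt M\big)^{-2}\Big)^n\dist(x_0,C)^2.\]
In particular, the following bounds hold with absolute constants.
\begin{itemize}
\item[i)] If $M=\kappa^2$, then
$\tau(N,\kappa)=O(\kappa^2+N\kappa^{2/3}\log(N\kappa))$.
\item[ii)] If $M=(N\log_2N)^{3/2}$, then
$\tau(N,\kappa)=O(\kappa^2+(N\log N)^{3/2})$ for all $\kappa$
simultaneously.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{prop:epoch} and condition \eqref{regular} imply
\[\dist(x_0,C)\le\big(40+81\kappa/\sqrt M\big)\sqrt\Delta,\]
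which is the claim for $n=1$.
The memory is cleared between epochs, so the general case follows by
conditioning.
Consequently, $\tau(N,\kappa)=O((1+\kappa^2/M)T)$.
This proves i), and it proves ii) because $T=O(M)$ in that case.
\end{proof}

\begin{remark}[problems without regularity]
Suppose that $\rho(y)\ge\gamma$ for all $y\in\mathcal B$ with
$\dist(y,C)\ge\frac12\dist(x_0,C)$.
Then Proposition \ref{prop:epoch} gives
\[\Delta\ge81^{-2}\min\{\dist(x_0,C)^2,M\gamma^2\}.\]
Up to a constant, this is the progress which \eqref{fejer} guarantees for
$M$ iterations of MRS.
Thus the comparison with MRS extends to H\"older and other nonlinear error
bounds.
\end{remark}

\subsection{Optimality of PAL}\label{sec:lower}

The next proof adapts the idea from \cite{Carmon} of hiding the links of a
chain at random indices.

\begin{theorem}[lower bounds for all rules]\label{thm:lower}
Let $\kappa\ge2$.
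Every rule satisfies
\[\tau(N,\kappa)\ge\max\{\kappa^2/8,\ N\kappa^{2/3}/128\},\]
and every prescribed rule satisfies $\tau(N,\kappa)\ge N\kappa^2/16$.
\end{theorem}

\begin{proof}
Let $\theta:=\arcsin(1/\kappa)$, let two of the sets be the lines spanned by
$(\cos\theta,\pm\sin\theta)$, and let the other sets be $\R^2$.
Then
\[\rho(\xi)=|\xi_1|\sin\theta+|\xi_2|\cos\theta\ge\|\xi\|/\kappa
\quad\forall\,\xi\in\R^2.\]
Start at a unit vector on one of the lines.
If $h$ of the first $k$ steps select a line, then
$\|x_k\|^2\ge\cos^{2h}(2\theta)\ge1-4h/\kappa^2$.
This proves $\tau(N,\kappa)\ge\kappa^2/8$.
If the rule is prescribed and the lines receive uniformly random distinct
indices, then $\E h=2k/N$, which proves the last claim.

Now let $n:=\lfloor(\kappa^2/2)^{1/3}\rfloor\ge\kappa^{2/3}/3$.
If $n>N/2$, then $N\kappa^{2/3}\le2\kappa^2$, and nothing remains to be
shown.
Otherwise, consider the hyperplanes
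\[H_1:=\{\xi\in\R^n:\xi_1=1\},\quad
H_\ell:=\{\xi\in\R^n:\xi_\ell=\xi_{\ell-1}\},\quad2\le\ell\le n.\]
Choose an injection $\sigma:\{1,\ldots,n\}\to\{1,\ldots,N\}$ uniformly at
random, let $C_{\sigma(\ell)}:=H_\ell$, and let the other sets be $\R^n$.
Then $C=\{(1,\ldots,1)\}$ and $|\xi_\ell-1|\le\sqrt2n\rho(\xi)$ for all
$\ell$.
As $\sqrt2n^{3/2}\le\kappa$, the sets are $\kappa$-regular.

We start at $x_0=0$ in stage $0$ and pass from stage $\ell<n$ to stage
$\ell+1$ when the index $\sigma(\ell+1)$ is selected.
In stage $\ell$, the last $n-\ell$ coordinates of the iterate vanish, so the
squared error is at least $n-\ell$, and projections onto
$H_{\ell+2},\ldots,H_n$ have no effect.
Hence the seed and $\sigma(1),\ldots,\sigma(\ell)$ determine the run up to
the beginning of stage $\ell$, as well as the indices which the rule tries
until it meets $\sigma(\ell+1)$.
Given these data, $\sigma(\ell+1)$ is uniformly distributed over at least
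$N/2$ indices.
The probability that stage $\ell$ is reached and left within $N/16$ steps is
therefore at most $1/8$.
At most $16k/N$ longer stages can be finished in $k$ steps, so
\[\E\dist(x_k,C)^2\ge n-n/8-16k/N.\]
Since $\dist(x_0,C)^2=n$, we conclude that
$\tau(N,\kappa)\ge3nN/128\ge N\kappa^{2/3}/128$.
\end{proof}

\section{Deterministic rules cannot learn}

A sequence of $m$ projections can turn a vector by a right angle at a
relative loss of length of order $1/m$.
This effect underlies the counterexamples in \cite{Hundal} and
\cite{Kopecka}, and it is responsible for the short steps of MCP in the
model problem of \cite{Rieger}.
We use it to turn the iterate into one new coordinate after another,
whichever sets the rule selects.

The difficulty is that a set cannot push the iterate away from a point it
contains.
Only sets that have not been selected recently can contribute to a turn, and
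the rule decides how many such sets appear in a given period.
We guess this number at random, in the spirit of randomized paging
\cite{Fiat}, and run all guesses in orthogonal subspaces.

\subsection{Cones adapted to a given order}

Let $N\ge64$ and $R\ge1$, and set
\[b:=\Big\lfloor\frac N8\Big\rfloor\ge\frac N9,\qquad
n:=\Big\lfloor\frac{N}{8\ln N}\Big\rfloor\ge\frac{N}{16\ln N}.\]
We fix indices $j_0,\ldots,j_{Rb-1}$ and a vector of guesses
$\omega\in\{1,\ldots,n\}^R$, and we work in $\R^{R+1}$ with the standard
basis $e_0,\ldots,e_R$.

For $1\le r\le R$, the times $(r-1)b,\ldots,rb-1$ form \emph{block} $r$.
We add a block $0$, which consists of the time $-1$ with $j_{-1}:=1$, and
declare it \emph{complete}.
Starting from $\beta_0:=0$ and $u_1:=e_0$, we make the following
definitions for $r=1,\ldots,R$.
\begin{itemize}
\item[i)] Let $\beta_r$ be the last complete block before block $r$.
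A time $t$ in block $r$ is \emph{new} if $j_t$ does not occur at an earlier
time in the blocks $\beta_r,\ldots,r$.
\item[ii)] Block $r$ is \emph{overdue} if more than $N/4$ different indices
occur in the blocks $\beta_r,\ldots,r-1$.
We set $m_r:=1$ in this case and $m_r:=\omega_r$ otherwise.
\item[iii)] The first $m_r$ new times of block $r$, or all of them if there
are fewer, are \emph{active}.
The block is \emph{complete} if it has $m_r$ active times.
\item[iv)] With $\alpha_r:=\pi/(2m_r+2)$ and $0\le p\le m_r+1$, let
\begin{align*}
w_{r,p}&:=\cos(p\alpha_r)u_r+\sin(p\alpha_r)e_r,\\
g_{r,p}&:=-\sin(p\alpha_r)u_r+\cos(p\alpha_r)e_r.
\end{align*}
If block $r$ is complete, let $u_{r+1}:=w_{r,m_r+1}=e_r$.
Otherwise, let $u_{r+1}:=w_{r,p}$, where $p$ is the number of its active
times.
\end{itemize}
By induction, $u_r$ is a unit vector in
$\spn\{e_{\beta_r},\ldots,e_{r-1}\}$.

We say that an index $i$ \emph{sees} the coordinate $a$ if it occurs in a
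block $r$ with $\beta_r\le a\le r$.
Let $V_i$ be the polyhedral cone of all $\xi\in\R^{R+1}$ with
\begin{align*}
\xi_a&=0&&\text{whenever $i$ does not see $a$},\\
\langle g_{r,p},\xi\rangle&\ge0
&&\text{whenever $i$ occurs at the $p$-th active time of block $r$}.
\end{align*}
Finally, let $z_0:=e_0$ and $z_{t+1}:=\proj(z_t,V_{j_t})$ for
$0\le t<Rb$.

If an index occurs in block $r$ and again at a later active time in block
$r'$, then $\beta_{r'}>r$, because active times are new.
The corresponding normal therefore satisfies
\begin{equation}\label{later}
g_{r',p}\in\spn\{e_{r+1},\ldots,e_R\}.
\end{equation}
For $r=0$, this shows that $z_0\in V_1$.

\begin{lemma}[the cones are well-conditioned]\label{lem:cond}
For all $\xi\in\R^{R+1}$, we have
$\frac1N\sum_i\dist(\xi,V_i)^2\ge\frac12\|\xi\|^2$.
\end{lemma}

\begin{proof}
It suffices to show that every coordinate $a$ is seen by at most $N/2$
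indices.
Let $\beta$ be the last complete block with $\beta\le a$.
Let $r^*$ be the first complete block after block $a$, or $r^*:=R$ if there
is none.
Every index that sees $a$ occurs in the blocks $\beta,\ldots,r^*$, and
$\beta_r=\beta$ for $\beta<r\le r^*$.

Let $r'\in\{\beta,\ldots,r^*\}$ be maximal such that the blocks
$\beta,\ldots,r'-1$ contain at most $N/4$ different indices.
The blocks strictly between $r'$ and $r^*$ are overdue and incomplete, so
they contain no new time.
Each of the blocks $r'$ and $r^*$ adds at most $b$ indices, and
$N/4+2b\le N/2$.
\end{proof}

The cones depend on the whole sequence of indices.
The next lemma will allow us to use them against an adaptive rule
nevertheless.

\begin{lemma}[the iterates do not anticipate]\label{lem:causal}
If the time $t\ge0$ lies in block $r$, then
$z_{t+1}\in\spn\{e_0,\ldots,e_r\}$, and $z_{t+1}$ is determined by $\omega$
and $j_0,\ldots,j_t$.
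\end{lemma}

\begin{proof}
Let $i:=j_t$.
The inequalities defining $V_i$ which stem from times up to $t$ involve only
the coordinates $0,\ldots,r$, and they are determined by $\omega$ and
$j_0,\ldots,j_t$.
By \eqref{later}, the others involve only the coordinates $r+1,\ldots,R$.
An occurrence of $i$ after time $t$ does not make it see any additional
coordinate $a\le r$, because $\beta_r$ is nondecreasing in $r$.
Hence $V_i$ is the product of a cone in the coordinates $0,\ldots,r$, which
is determined by $\omega$ and $j_0,\ldots,j_t$, and a cone in the remaining
coordinates.
The projection acts on the two factors separately, and the claim follows by
induction on $t$.
\end{proof}

\begin{lemma}[the iterates decay slowly]\label{lem:slow}
For $1\le r\le R$, let $h_r$ be the number of blocks among $1,\ldots,r$
which are both overdue and complete.
Then
\[\|z_{rb}\|^2\ge e^{-X_r},\quad\text{where}\quad
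X_r:=2h_r+\sum_{\ell=1}^r\frac4{\omega_\ell+1}.\]
\end{lemma}

\begin{proof}
Let $t$ be a time in block $r$, and let $p$ be the number of active times in
this block up to and including $t$.
We first show that
\begin{equation}\label{member}
w_{r,p}\in V_{j_t}\quad\text{and}\quad w_{r,p+1}\in V_{j_t}.
\end{equation}
Let $w$ be one of these vectors.
It is supported on the coordinates $\beta_r,\ldots,r$, which $j_t$ sees, and
by \eqref{later} it is orthogonal to the normals of $V_{j_t}$ from later
times.
Consider a normal $g_{r',p'}$ from a time up to $t$.
By repeated use of iv), the restriction of $w$ to the coordinates
$0,\ldots,r'$ is a nonnegative multiple of some $w_{r',p''}$ with
$p'\le p''\le m_{r'}+1$.
Since
\[\langle g_{r',p'},w_{r',p''}\rangle=\sin((p''-p')\alpha_{r'})\ge0,\]
statement \eqref{member} holds.

For every closed convex cone $V$, we have
\begin{equation}\label{cone}
\langle\proj(z,V),w\rangle\ge\langle z,w\rangle\quad\forall\,w\in V.
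\end{equation}
Let $\lambda_r:=\langle z_{(r-1)b},u_r\rangle$.
We claim that throughout block $r$, the current iterate $z$ satisfies
\begin{equation}\label{invariant}
\langle z,w_{r,p}\rangle\ge\lambda_r\cos^p\alpha_r\quad\text{and}\quad
\langle z,w_{r,p+1}\rangle\ge\lambda_r\cos^{p+1}\alpha_r,
\end{equation}
where $p$ is the number of active times of the block that have passed.
At the start of the block, this holds because $z\perp e_r$ by Lemma
\ref{lem:causal}.
At a time which is not active, both inequalities are preserved by
\eqref{member} and \eqref{cone}.
At the $p$-th active time, the same argument turns the second inequality for
$p-1$ into the first inequality for $p$.
The new iterate lies in $V_{j_t}$, so $\langle z,g_{r,p}\rangle\ge0$, and the
second inequality follows from
\[w_{r,p+1}=\cos(\alpha_r)w_{r,p}+\sin(\alpha_r)g_{r,p}.\]

We have $\lambda_1=1$, and \eqref{invariant} at the end of the block yields
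$\lambda_{r+1}\ge\lambda_r\cos^{m_r+1}\alpha_r>0$.
Since $\alpha_r\le\pi/4$, we have $\tan\alpha_r\le4\alpha_r/\pi=2/(m_r+1)$,
and so
\[\lambda_{r+1}^2\ge\lambda_r^2(1+\tan^2\alpha_r)^{-(m_r+1)}
\ge\lambda_r^2\exp\Big(-\frac4{m_r+1}\Big).\]
If block $r$ is overdue and incomplete, it has no active time, and
\eqref{invariant} even gives $\lambda_{r+1}\ge\lambda_r$.
The claim follows from $\|z_{rb}\|\ge\lambda_{r+1}$.
\end{proof}

\begin{lemma}[random guesses are rarely overdue]\label{lem:guess}
If the indices $j_0,\ldots,j_{Rb-1}$ are fixed and $\omega$ is uniformly
distributed in $\{1,\ldots,n\}^R$, then
\[\E X_r\le r\,(64\ln^2N+2)/N\quad\text{for}\quad1\le r\le R.\]
\end{lemma}

\begin{proof}
We have $\E[4/(\omega_\ell+1)]\le4\ln(n+1)/n\le64\ln^2N/N$, so it remains to
show that $\E h_r\le r/N$.
Different complete blocks $\ell\le r$ have different values
$\beta_\ell\in\{0,\ldots,r-1\}$.
It is therefore enough to fix $\beta$ and show that an overdue block $\ell$
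with $\beta_\ell=\beta$ exists with probability at most $1/N$.

Let $r'$ be minimal such that the blocks $\beta,\ldots,r'-1$ contain more
than $N/4$ different indices.
If there is no such $r'$, the probability is zero.
For $\beta<\ell<r'$, let $\nu_\ell$ be the number of different indices in
block $\ell$ which do not occur in the blocks $\beta,\ldots,\ell-1$.
These numbers do not depend on $\omega$, and their sum exceeds
$N/4-b\ge N/8$.
On the event in question, the blocks $\beta<\ell<r'$ satisfy
$\beta_\ell=\beta$ and are neither overdue nor complete, so
$\omega_\ell>\nu_\ell$ for all of them.
The probability of this is
\[\prod_{\beta<\ell<r'}\max\{0,1-\nu_\ell/n\}\le e^{-N/(8n)}\le1/N.
\qedhere\]
\end{proof}

\subsection{A hard problem for every deterministic rule}

Taking the product over all guesses, we obtain our second main result.

\begin{theorem}[deterministic rules are slow]\label{thm:det}
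Let $N\ge64$ and $k^*\ge1$.
For every deterministic rule, there exist $d\in\N$, polyhedral cones
$C_1,\ldots,C_N\subset\R^d$ and a unit vector $x_0\in C_1$ with the following
properties.
\begin{itemize}
\item[i)] The cones are $\sqrt2$-regular with $C=\{0\}$, and MUP satisfies
$\E\|x_k\|^2\le2^{-k}$ for all $k\in\N$.
\item[ii)] The iterates of the deterministic rule satisfy
\[\|x_k\|^2\ge\exp\Big(-600\,(k+N)\frac{\ln^2N}{N^2}\Big)
\quad\forall\,k\le k^*.\]
\end{itemize}
In particular, $\tau(N,\kappa)\ge N^2/(900\ln^2N)-N$ for all
$\kappa\ge\sqrt2$.
\end{theorem}

\begin{proof}
Let $R:=\lceil k^*/b\rceil$ and $\Omega:=\{1,\ldots,n\}^R$, and indicate the
dependence on $\omega\in\Omega$ by a superscript.
In $\R^d:=(\R^{R+1})^\Omega$, consider
\[C_i:=\prod_{\omega\in\Omega}V_i^\omega\quad\text{and}\quad
x_t:=(\#\Omega)^{-1/2}(z_t^\omega)_{\omega\in\Omega}.\]
By Lemma \ref{lem:causal}, the point $x_t$ depends only on
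$j_0,\ldots,j_{t-1}$.
We can therefore define $j_t$ recursively as the index which the rule
selects when it is given $x_0,\ldots,x_t$.
After $Rb$ steps, this determines the cones.
Projections onto products of cones act componentwise and commute with
positive scalings, so $x_{t+1}=\proj(x_t,C_{j_t})$.
Thus $(x_t)_{t\le Rb}$ is the run of the rule on this problem.

Lemma \ref{lem:cond} gives $\frac1N\sum_i\rho_i(x)^2\ge\frac12\|x\|^2$ for
all $x\in\R^d$, and together with \eqref{fejer} this implies i).

For $1\le k\le k^*$, let $r:=\lceil k/b\rceil\le9k/N+1$.
The indices are the same for all $\omega$, so Lemmas \ref{lem:slow} and
\ref{lem:guess} and Jensen's inequality yield
\[\|x_k\|^2\ge\|x_{rb}\|^2
\ge\frac1{\#\Omega}\sum_{\omega\in\Omega}e^{-X_r^\omega}
\ge\exp(-65r\ln^2N/N).\]
This proves ii).
The last claim follows because $(\ln2)/600>1/900$.
\end{proof}

By Example \ref{ex:benchmark}, MCP satisfies
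$\|x_k\|^2\le\exp(-\lfloor k/N\rfloor/(2N))$ on the same problem, so the rate
in ii) is sharp up to a factor of order $\ln^2N$.
Theorem \ref{thm:det} covers PAM with any initial matrix, any policy and any
deterministic way of breaking ties.

\begin{remark}[polynomial dimension suffices]
The set $\Omega$ can be replaced by a list of $J$ vectors of guesses, chosen
before the rule is run.
Draw them independently and uniformly.
Since $0\le X_r\le4r$, Hoeffding's inequality shows that for fixed indices
and fixed $r$, the average of $X_r$ over the list exceeds $\E X_r+r/N$ with
probability at most $\exp(-J/(8N^2))$.
If $J>8N^2\ln(RN^{Rb})$, some list avoids this for all sequences of indices
and all $r$.
The proof then goes through unchanged, and $d=(R+1)J$ is polynomial in $N$
and $k^*$.
\end{remark}

\section{An instructive special case}

The cones in Theorem \ref{thm:det} cannot be replaced by affine subspaces.
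For subspaces, a forward sweep followed by a backward sweep is a symmetric
operator, a classical fact which is used for instance in \cite{Bauschke}.
One such symmetrization does not remove the gap to the random order
\cite{Xiao}.
In terms of $\tau(N,\kappa)$, a nested symmetrization almost does.

Let $h:=\lceil\sqrt{\log_2N}\rceil$.
Since $(2^h)^h\ge N$, the indices $1,\ldots,N$ can be arranged as the leaves
of a rooted tree in which all leaves have depth $h$ and every node has at
most $2^h$ children.
The word of a leaf is its index.
A node whose children have the words $v_1,\ldots,v_m$ receives the word
$v_1\cdots v_mv_m\cdots v_1$.
The word of the root has length $2^hN$.

\begin{proposition}[a fixed order for affine subspaces]\label{prop:affine}
Let $C_1,\ldots,C_N\subset\R^d$ be $\kappa$-regular affine subspaces.
Every pass through the word of the root multiplies $\dist(x,C)^2$ by at most
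$1-1/(h2^h\kappa^2)$.
In particular, repeating this word halves the squared error within
$2h4^hN\kappa^2=N^{1+o(1)}\kappa^2$ projections.
\end{proposition}

\begin{proof}
After a translation, we may assume that $\proj(x_0,C)=0$.
Then the projections are linear, and all iterates are orthogonal to $C$.
We show by induction that the operator $A$ defined by the word of a node of
height $\ell$ is symmetric with spectrum in $[0,1]$, and that
\begin{equation}\label{nested}
\rho_i(x)^2\le c_\ell\langle x,x-Ax\rangle,\qquad c_\ell:=1+\ell(2^h-1),
\end{equation}
for all $x\in\R^d$ and all leaves $i$ below this node.
This is clear for $\ell=0$.

Let $A_1,\ldots,A_m$ be the operators of the children of a node of height
$\ell+1$.
Then $A=W^TW$ with $W:=A_m\cdots A_1$, so $A$ is symmetric with spectrum in
$[0,1]$.
Put $y_0:=x$, $y_a:=A_ay_{a-1}$ and $\eta_a:=\|y_{a-1}\|^2-\|y_a\|^2$.
Then $\sum_a\eta_a=\langle x,x-Ax\rangle$, and the spectral theorem gives
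\[\eta_a\ge\langle y_{a-1},y_{a-1}-A_ay_{a-1}\rangle\ge\|y_{a-1}-y_a\|^2.\]
If $i$ lies below the $a$-th child, then
\begin{align*}
\rho_i(x)&\le\|x-y_{a-1}\|+\rho_i(y_{a-1})
\le\sum_{a'<a}\sqrt{\eta_{a'}}+\sqrt{c_\ell\eta_a}\\
&\le\sqrt{2^h-1+c_\ell}\ \sqrt{\langle x,x-Ax\rangle},
\end{align*}
which is \eqref{nested} for $\ell+1$.

For the root and $x\perp C$, statements \eqref{regular} and \eqref{nested}
yield
\[\|Ax\|^2\le\langle x,Ax\rangle\le\big(1-1/(c_h\kappa^2)\big)\|x\|^2,\]
and $c_h\le h2^h$.
\end{proof}

\section{Conclusion}

For general convex sets, the lengths of past steps contain enough
information to reach the rate of the remotest set control, once $\kappa$ is
at least of order $(N\log N)^{3/4}$.
For every $\kappa\ge2$, they give the best halving time of any rule up to one
logarithm, even compared with rules that see all iterates.
Both learning and randomness are needed for this.
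Without learning, the cost is of order $N\kappa^2$, and without randomness,
it is almost quadratic in $N$ already for $\kappa=\sqrt2$.

Some questions remain open.
We have not determined how the complexity of deterministic rules grows with
$\kappa$, nor whether the logarithms in Theorems \ref{thm:rate} and
\ref{thm:det} are necessary.
The term $N\kappa^{2/3}$ in Theorem \ref{thm:lower} concerns a single halving
of the error, and a rule might be able to spread this cost over many
halvings.
Finally, our constants are not optimized, and we have not tested PAL
numerically.

\end{document}
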